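# On Proximally Smooth, Simply Connected and Contractible Sets with Deflection Larger than π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study closed subsets of $\mathbb R^n$ in which any two points are joined by a path with radius of curvature at least $R$ and deflection at most $\pi/2+\arcsin\varepsilon$. For $\varepsilon=0$, G. Chavent has shown that these sets are strictly quasi-convex, and hence proximally smooth. We examine how far $\varepsilon$ can be increased when no bound is imposed on the length of the paths. We prove that i) the exact threshold for proximal smoothness is $\varepsilon=1/(n-1)$ when $n\ge3$, ii) simple connectedness holds for $\varepsilon\le1/(10n^2)$, but for large $n$ it can fail at $\varepsilon=Cn^{-3/2}$, and iii) for large $n$, contractibility can fail already at $\varepsilon=e^{-\kappa n}$. The last example is the complement of a bounded convex set, and no example of this form exists for $\varepsilon\le(2n^2)^{-n-1}$.

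*Keywords:* Strict quasi-convexity, proximal smoothness, positive reach, size × curvature conditions, deflection, parasitic stationary points

## 1. Introduction

In [7], G. Chavent compares several classes of non-convex sets $D$ by means of three properties, required on a neighborhood $\vartheta$ of $D$:

$$\text{no point of }\vartheta\text{ has two projections on }D,\tag{1}$$
$$\text{the projection is locally Lipschitz on }\vartheta,\tag{2}$$
$$\text{the distance to a point of }\vartheta\text{ has no parasitic stationary point on }D.\tag{3}$$

The most convenient test for them bounds the curvature and the *deflection* of the paths of $D$. The deflection of a path is the largest angle between two of its tangents.

Let us call $D$ *$(R,\varepsilon)$-connected* if any two of its points are joined in $D$ by a path with radius of curvature at least $R>0$ and deflection at most $\pi/2+\arcsin\varepsilon$. A closed $(R,0)$-connected set is strictly quasi-convex [5, 6], and hence $R$-proximally smooth [7, Theorem 1.1 and Property 5.8]. For $\varepsilon>0$ the test of [7] also requires a bound on the length of the paths. Such a bound is needed for (3), as a circular arc followed by a long segment shows.

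This leaves two questions. How far can the deflection be raised, with no bound on the length, before (1) and (2) are lost? And when does the loss of (3) become topological? The second question matters for inverse problems. On a proximally smooth set which is not contractible, *every* exact datum has a parasitic stationary point, whatever scalar product is chosen on the data space (Property 2.3).

Related work deals with other hypotheses or with smaller deflections. Proximal smoothness [8, 9] is characterized in [1] by the length of shortest paths. Sets which are locally connected by almost straight paths are studied in [13]. A. L. Brown's theorem [3] gives the vanishing of the homotopy groups of closed sets connected by coordinatewise monotone paths, whose deflection is at most $\pi/2$. Planar paths of bounded deflection are called angle-monotone in [2], and planar regions without parasitic minima are studied in [14]. We know of no earlier result on the two questions in which the admissible deflection depends on the dimension.

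Section 2 collects the definitions, and Section 3 gives three estimates for a single path. They are used in Section 4 to prove our result.

**Theorem 1.1.** *There are absolute constants $C,\kappa>0$ such that the following holds for $n\ge2$ and $0\le\varepsilon\le1$.*

1. *If $D\subset\mathbb R^n$ is closed and $(R,\varepsilon)$-connected with $\varepsilon<1/(n-1)$, then $D$ is $R/5$-proximally smooth. It is $R$-proximally smooth if in addition $n=2$, or $n\ge27$, or $\varepsilon\le1/n$.*
2. *If $n\ge3$ and $\varepsilon>1/(n-1)$, then for every $R>0$ there is a compact $(R,\varepsilon)$-connected subset of $\mathbb R^n$ which satisfies (1) on no neighborhood.*
3. *A closed $(R,\varepsilon)$-connected subset of $\mathbb R^n$ with $\varepsilon\le1/(10n^2)$ is simply connected. For all large $n$, this is false for $\varepsilon=Cn^{-3/2}$.*
4. *For all large $n$, there is a non-empty bounded open convex set $\Omega\subset\mathbb R^n$ whose complement is $(R,e^{-\kappa n})$-connected for some $R>0$. No such complement is $(R,\varepsilon)$-connected with $\varepsilon\le(2n^2)^{-n-1}$.*

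By part 1, the examples of parts 3 and 4 are proximally smooth for large $n$. The latter has the homotopy type of the sphere $S^{n-1}$. So contractibility, simple connectedness and uniqueness of the projection are lost at three different scales beyond $\pi/2$.

Some points are not settled here. We do not treat $\varepsilon=1/(n-1)$, and we do not know whether the factor $1/5$ can always be removed. The exponent in part 3 is only located between $3/2$ and $2$. The lower bound in part 4 concerns convex holes only: we do not prove that some positive $\varepsilon$ forces contractibility in general.

Below, $(\cdot,\cdot)$ and $|\cdot|$ are the Euclidean scalar product and norm, $t_\pm=\max(\pm t,0)$, and $\pi_D$ is the projection on $D$.

## 2. Sets with bounded curvature and deflection

A *path* is a curve $\gamma\in W^{2,\infty}([0,L];\mathbb R^n)$ parameterized by arc length. We write
$$T=\gamma',\qquad k(s,t)=(T(s),T(t)),\qquad c=\gamma(L)-\gamma(0),$$
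and call $c$ the *chord* of $\gamma$.

**Definition 2.1.** The path $\gamma$ is an *$(R,\varepsilon)$-path* if $|T'|\le1/R$ a.e. and $k(s,t)\ge-\varepsilon$ for all $s,t$. A non-empty set $D$ is *$(R,\varepsilon)$-connected* if any two distinct points of $D$ are joined by an $(R,\varepsilon)$-path contained in $D$.

These are the bounds (19) and (21) of [7], with $\cos\Theta=-\varepsilon$. We shall recognize proximally smooth sets as the closed $p$-convex sets of A. Canino [4] with a constant function $p$.

**Property 2.2** ([8], [7, Remark 2.7]). A closed set $D$ is $\delta$-proximally smooth if and only if
$$(\nu,y-x)\le|y-x|^2/(2\delta)\tag{4}$$
for all $x,y\in D$ and all unit Fréchet normals $\nu$ to $D$ at $x$. In this case (1) and (2) hold on $\{z: d(z,D)<\delta\}$.

The link between (3) and the topology of $D$ comes from a standard deformation argument.

**Property 2.3.** Let $D\subset\mathbb R^n$ be $\delta$-proximally smooth and $y\in D$. Suppose that $y-x$ is normal to $D$ at no point $x\in D\setminus\{y\}$. Then $D$ is contractible.

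*Proof.* For $\rho\ge\delta$, let $D_\rho=\{x\in D:|x-y|\le\rho\}$. For $x\in D_\rho$, set $z=x+\delta(y-x)/(2\rho)$ and $\Phi(x)=\pi_D(z)$. Then $\Phi$ is homotopic in $D$ to the identity, and
$$|\Phi(x)-y|\le|x-z|+|z-y|=|x-y|.$$
Equality forces $x=\pi_D(z)$, and hence $x=y$. By compactness, the iterates of $\Phi$ converge to $y$ uniformly on $D_\rho$. A small neighborhood of $y$ is contracted by projecting segments, so all homotopy groups of $D$ vanish. Being a neighborhood retract, $D$ is contractible. □

This applies to closed $(R,0)$-connected sets, since $(c,T(0))>0$ for each of their paths.

## 3. Paths with bounded deflection

The dimension enters through W. Fenchel's refinement of Carathéodory's theorem.

**Property 3.1** ([10, 11]). If $X\subset\mathbb R^n$ is compact and connected, every point of $\operatorname{conv}X$ is a convex combination of $n$ points of $X$.

**Lemma 3.2.** *Let $k\ge-\varepsilon$ with $0\le\varepsilon<1/(n-1)$. Then some unit vector $e$ satisfies $(e,T(s))\ge0$ for all $s$, and*
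$$|c|^2\ge L^2\,\frac{1-(n-1)\varepsilon}{n}.\tag{5}$$
*In particular, $L^2\le2n|c|^2$ if $\varepsilon\le1/(2n)$.*

*Proof.* A convex combination $v=\sum_{i=1}^m\lambda_iT_i$ of $m$ tangents satisfies
$$|v|^2\ge(1+\varepsilon)\sum\lambda_i^2-\varepsilon\ge(1+\varepsilon)/m-\varepsilon.\tag{6}$$
By Property 3.1, one can take $m=n$ for every point of $\operatorname{conv}T([0,L])$. This compact convex set therefore misses $0$, which gives $e$. It contains $c/L$, which gives (5). □

The bound (5) degenerates when $\varepsilon\to1/(n-1)$. The next lemma shows that the ends of a long path nevertheless stay apart. Its proof uses the second moment inequality known from L. Welch's bound [15].

**Lemma 3.3.** *Let $\gamma$ be a $(1,\varepsilon)$-path with $\varepsilon<1/(n-1)$ and $L>\pi$. Then $|c|\ge2/5$. Moreover $|c|\ge2$ if $n=2$, or $n\ge27$, or $\varepsilon\le1/n$.*

*Proof.* Let first $n=2$. After a rotation, the argument of $T$ is a 1-Lipschitz function with range $[-\alpha,\alpha]$, where $\alpha<\pi/2$. Integrating its cosine gives
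$$|c|\ge2\sin\alpha+(\pi-2\alpha)\cos\alpha\ge2,$$
since the middle expression decreases on $[0,\pi/2]$.

Let now $n\ge3$. We may increase $\varepsilon$ and suppose $0<\varepsilon\le1/2$. We claim that, for any such $\varepsilon$,
$$|c|<2\ \Longrightarrow\ L>2/\varepsilon.\tag{7}$$
Set $\Theta=\arccos(-\varepsilon)\in\,]\pi/2,2\pi/3]$ and $\ell=L-\Theta>1$. We have $k(s,t)\ge\cos(s-t)$ for $|s-t|\le\Theta$, and $k\ge-\varepsilon$ elsewhere. Hence
$$|c|^2=\iint k\ge2+2\varepsilon+2\ell\sqrt{1-\varepsilon^2}-\varepsilon\ell^2.$$
The right-hand side is at least $4$ when $\ell$ lies between the two numbers $(\sqrt{1-\varepsilon^2}\pm(1-\varepsilon))/\varepsilon$. The smaller one is at most $1$, and the larger one is at least $2/\varepsilon-3/2$. This proves (7).

If $k\ge-1/n$, then (5) gives $|c|\ge L/n$, and (7) with $\varepsilon=1/n$ excludes $|c|<2$.

In the remaining cases, take $e$ from Lemma 3.2, and then replace $\varepsilon$ by $1/(n-1)$. Suppose $|c|<2$, and set $h=|c|/L$. By (7), $h<\varepsilon|c|/2$. We estimate in two ways the integral
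$$J=\iint(1-k)(k+\varepsilon)=\varepsilon L^2+(1-\varepsilon)|c|^2-\iint k^2 .$$

The last term is the squared Hilbert–Schmidt norm of $\int T\otimes T$. The compression of this matrix to $e^\perp$ has trace $L-Z$, where
$$Z=\int(e,T)^2\le\int(e,T)\le|c|.$$
Hence $\iint k^2\ge\varepsilon(L-Z)^2$, and
$$J/L\le|c|\,(h+2\varepsilon).\tag{8}$$

On the other hand, for each $s$ the mean of $k(s,\cdot)$ is at most $h$. So the 1-Lipschitz function $\arccos k(s,\cdot)$ takes every value in $[0,\arccos h]$. As the integrand of $J$ is non-negative,
$$J/L\ge\int_0^{\arccos h}(1-\cos u)(\cos u+\varepsilon)\,du\ge1-\frac\pi4+\Big(\frac\pi2-1\Big)\varepsilon-\frac{h^2}2-\varepsilon h.\tag{9}$$

From (8), (9) and $|c|<2$ we get $0.214<5.43\,\varepsilon+1.5\,\varepsilon^2$, which is false for $\varepsilon\le1/26$. If $|c|<2/5$ we get $0.214<0.31\,\varepsilon+0.22\,\varepsilon^2$, which is false for $\varepsilon\le1/2$. □

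The last lemma says that a path must enter, to a definite depth, the ball which has its chord as a diameter.

**Lemma 3.4.** *Let $k\ge-1/(10n^2)$ and $|c|=1$. Set $A(s)=(\gamma(s)-\gamma(0),\gamma(L)-\gamma(s))$. Then $\min A\ge-1/(20n)$ and $\max A\ge1/(15n)$.*

*Proof.* Set $\varepsilon=1/(10n^2)$, $\eta=1/(20n)$ and $a=\max A$. Lemma 3.2 gives $\varepsilon L^2/4\le\eta$. Since $A(s)$ is the integral of $k$ over $[0,s]\times[s,L]$, we have $A\ge-\eta$. Since $|k|\le k+2\varepsilon$, the integral of $|k|$ over this rectangle is at most $a+2\eta$.

Cut $\gamma$ into $n+1$ consecutive arcs whose chords $c_j$ satisfy $(c_j,c)=1/(n+1)$. For each $j$,
$$\sum_i(c_i,c_j)=\frac1{n+1},\qquad\sum_{i\ne j}|(c_i,c_j)|\le2(a+2\eta).$$
The Gram matrix of $n+1$ vectors of $\mathbb R^n$ is singular, so it is not strictly diagonally dominant. Hence $4(a+2\eta)\ge1/(n+1)$, and $a\ge\frac1{6n}-\frac1{10n}=\frac1{15n}$. □

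## 4. Proof of Theorem 1.1

### 4.1. Below 1/(n−1), the set is proximally smooth

We may suppose $R=1$. Let $\delta=1/5$ or $\delta=1$, according to the case considered in part 1. Let $\nu$ be a unit normal at $x$, and let $\gamma$ be a $(1,\varepsilon)$-path of $D$ from $x$ to $y$. Then $(\nu,T(0))\le0$. We check (4).

This is immediate if $|c|\ge2\delta$. Otherwise $L\le\pi$ by Lemma 3.3, and
$$|c|\ge(c,T(L/2))\ge2\sin(L/2).$$
So $|c|=2\sin(\omega/2)$ with $L\le\omega\le\pi$.

If $L\le\pi/2$, then $(\nu,T(s))\le\sin s$, whence $(\nu,c)\le1-\cos L\le|c|^2/2$.

If $L>\pi/2$, then $(c,T(0))\ge\sin L\ge\sin\omega\ge0$, whence
$$(\nu,c)\le(|c|^2-\sin^2\omega)^{1/2}=|c|^2/2.$$
This proves part 1.

### 4.2. Above 1/(n−1), uniqueness of the projection can fail

Again let $R=1$. Take a unit vector $e$, and unit vectors $u_1,\dots,u_n\in e^\perp$ with $(u_i,u_j)=-1/(n-1)$ for $i\ne j$. For small $\alpha>0$, consider the meridians
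$$\{\cos\beta\,u_i+\sin\beta\,e:\ -\alpha\le\beta\le\pi/2\},\qquad i=1,\dots,n,$$
and denote by $v_i$ their lower ends. Any two of their points with $\beta\ge0$ have scalar product at least $-1/(n-1)$. So for $\alpha$ small, all scalar products are at least $-\varepsilon$.

Our path starts at $0$ and consists of segments with directions $v_1,\dots,v_n$. Between two segments, $T$ moves at unit speed from $v_i$ up to $e$ and down to $v_{i+1}$. These turns produce the total displacement
$$-(1+\sin\alpha)(u_1+u_n)+2(n-1)\cos\alpha\;e .$$

Give the first and last segments the length $a+(1+\sin\alpha)/\cos\alpha$, and the others the length $a$. The chord is then
$$\Big[2(n-1)\cos\alpha-\sin\alpha\Big(na+2\,\frac{1+\sin\alpha}{\cos\alpha}\Big)\Big]e.$$
For $\alpha$ small, it vanishes for some $a>0$.

The image $D$ of this closed path is compact, and its subarcs make it $(1,\varepsilon)$-connected. Its tangent cone at $0$ is a finite union of half-lines, and contains the non-collinear vectors $v_1$ and $-v_n$. Hence this cone is not convex. But the tangent cone of a closed set is convex at every point near which the projection is unique [9, Theorem 4.8]. This proves part 2.

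### 4.3. Up to 1/(10n²), the set is simply connected

We argue on an almost minimal pair of non-homotopic paths, in the spirit of the shortest-loop argument used for roundness in [12].

Call *admissible* the constant paths and the $(R,\varepsilon)$-paths of $D$. By part 1, $D$ is a neighborhood retract. So it has a universal covering, and uniformly close paths with the same ends are homotopic. Call a pair of points *ambiguous* if it is joined by two admissible paths which are not homotopic with fixed ends.

By Lemma 3.2 and the Arzelà–Ascoli theorem, admissible paths whose ends converge have a subsequence converging uniformly to an admissible path. Consequently:

$(*)$ *Along a continuous family of unambiguous pairs, the homotopy class of the admissible paths varies continuously.*

Suppose that no pair is ambiguous, and let $\zeta$ be a loop. Applying $(*)$ to the pairs formed by $\zeta(0)$ and $\zeta(t)$ shows that $\zeta$ is homotopic to a constant.

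Suppose now that ambiguous pairs exist, and let $d$ be the infimum of their distances. Lemma 3.2 gives $d>0$. Choose an ambiguous pair $x,y$ with
$$\Big(1-\frac1{30n}\Big)|x-y|^2<d^2,$$
and rescale so that $|x-y|=1$. Let $\gamma,\tilde\gamma$ be non-homotopic admissible paths from $x$ to $y$. Set $o=(x+y)/2$, $a=1/(15n)$ and $\eta=1/(20n)$.

Since $A(s)=\frac14-|\gamma(s)-o|^2$, Lemma 3.4 provides $s_0$ such that
$$|\gamma(s_0)-o|^2\le\tfrac14-a,\qquad|\tilde\gamma(t)-o|^2\le\tfrac14+\eta\quad\forall t.$$
Hence $|\gamma(s_0)-\tilde\gamma(t)|^2\le1-2a+2\eta$ for all $t$.

Moreover $|\gamma(s_0)-x|^2+|y-\gamma(s_0)|^2\le1-2a$, and the chords of two consecutive subarcs of $\gamma$ have scalar product at least $-\eta$. So the bound $1-2a+2\eta$ also holds for $|\gamma(s)-x|^2$ when $s\le s_0$, and for $|\gamma(s)-y|^2$ when $s\ge s_0$.

Now move the pair $\gamma(s),\tilde\gamma(t)$ in three stages: $s$ from $0$ to $s_0$, then $t$ over its whole range, then $s$ from $s_0$ to its end. As $1-2a+2\eta=1-1/(30n)<d^2$, all these pairs are unambiguous. By $(*)$, the loop $\gamma^{-1}\tilde\gamma$ is homotopic to the constant path at $y$. This is a contradiction.

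### 4.4. Loops appear at the order n^(−3/2)

Let $N=\lfloor(n-1)/2\rfloor\ge20$. Consider the closed polygon of $\mathbb R^N$ with successive edges $e_1,\dots,e_N,-e_1,\dots,-e_N$, run at unit speed. Mollify it with a kernel of radius $1/4$. This gives a smooth $2N$-periodic curve $\Gamma$ such that
$$1/\sqrt2\le|\Gamma'|\le1,\qquad(\Gamma'(s),\Gamma'(t))\ge0\ \text{ if }|s-t|\le N-2.\tag{10}$$

The curve is simple. Indeed, an arc of parameter length $0<\ell\le N-2$ has a non-zero chord by (10). If $N-2<\ell\le N$, one coordinate changes by $\pm1$ along the arc. So $D=\Gamma(\mathbb R)\times\mathbb R^{n-N}$ is not simply connected.

After a shift of the parameter, two points of $D$ can be written $(\Gamma(0),\xi)$ and $(\Gamma(\ell),\xi')$ with $0\le\ell\le N$. If $\ell=0$ we join them by a segment. If $0<\ell\le N-2$ we use the velocity $(\Gamma',(\xi'-\xi)/\ell)$, and the deflection is at most $\pi/2$.

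Let $\ell>N-2$. We choose:

- orthonormal vectors $f_1,\dots,f_N\in\mathbb R^{n-N}$ orthogonal to $\xi'-\xi$;
- a smooth 1-periodic partition of unity $\varphi_1,\dots,\varphi_N$, each function with mean $1/N$, at most two of them being non-zero at any point;
- a smooth $\chi:[0,\ell]\to[0,1]$ with $|\chi'|\le2$, equal to $1$ outside $[2,\ell-2]$ and to $0$ on $[3,\ell-3]$.

We join the two points with the velocity
$$v=\Big(\Gamma',\ \chi V-m+\frac{\xi'-\xi}\ell\Big),\qquad V=\sum_j\big(N^{-1/2}+N^{1/2}\varphi_j\big)f_j,\qquad m=\frac1\ell\int_0^\ell\chi V.$$
The coordinates of $m$ lie in $[0,12/(\ell\sqrt N)]$. Therefore
$$(V(s),V(t))\ge1,\qquad|V|\ge\sqrt{N/2},\qquad(V,m)\le24/\ell,\qquad|m|\le1/\sqrt2 .$$

If $(\Gamma'(s),\Gamma'(t))<0$, then $\chi(s)=\chi(t)=1$ by (10), and $(V(s),V(t))$ compensates this product. So in all cases
$$(v(s),v(t))\ge-24\,(\chi(s)+\chi(t))/\ell .$$
As $|v|\ge1/\sqrt2$ and $\chi\sqrt{N/2}\le2|v|$, the unit tangents have scalar products at least $-192/(\ell\sqrt N)\ge-Cn^{-3/2}$.

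For all these paths the curvature is bounded in terms of $n$ only. This ends the proof of part 3.

### 4.5. A convex hole appears at an exponentially small ε

A staircase with mutually orthogonal edges has deflection $\pi/2$, and its vertices lie on the sphere which has its chord as a diameter. It is the discrete form of the classical Wiener spiral. We construct a slightly asymmetric hole, around which a suitably oriented staircase passes with some room to spare. This room allows the edges to grow geometrically from both ends. Only the two extreme edges have to be tilted, and they are exponentially short.

Let $\sigma>0$ be a small absolute constant, and set
$$\mu=\sigma^{3/2},\qquad\tau=\sigma^2,\qquad\theta=(1-\sigma^2)^{1/2}.$$
The constants in $O(\cdot)$ below depend neither on $\sigma$ nor on $n$.

**Step 1: the hole.** Split $\mathbb R^n$ orthogonally into $d=\lfloor n/2\rfloor$ planes, called *blocks*, and possibly one line. In each block take three unit vectors at angles $2\pi/3$, and let $\mathcal A$ be the set of these $3d$ vectors. Define
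$$\psi(z)=\sum_{a\in\mathcal A}(a,z)_+^2,\qquad F(z)=|z|^2+\mu\psi(z),\qquad\Omega=\{F<1\},\qquad D=\{F\ge1\}.$$
The function $\psi$ is convex, and $\nabla\psi$ is 3-Lipschitz and acts block by block. A computation in one block gives
$$\psi(z)\le|z|^2,\qquad\psi(z)+\psi(-z)\le\tfrac32|z|^2.\tag{11}$$

**Step 2: the easy pairs.** Let $X,Y\in D$. If the segment $[X,Y]$ misses $\Omega$, we use it as the path. Otherwise it meets $\partial\Omega$ at two points $x,y$, and we write
$$c=y-x,\qquad\lambda=|c|\le2,\qquad X=x-\alpha c,\qquad Y=y+\beta c\qquad(\alpha,\beta\ge0).$$

Suppose $\lambda\le1$. The section of $\partial\Omega$ by the plane through $0,x,y$ is a convex $C^{1,1}$ curve. Its curvature is at most $2$, and its normal makes an angle $O(\mu)$ with the radial direction. So its short arc from $x$ to $y$ has deflection at most $\pi/3+O(\mu)<\pi/2$. Following the tangent from $X$ to this arc, then the arc, then the tangent to $Y$, we get a $(1/2,0)$-path of $D$.

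From now on $1<\lambda\le2$.

**Step 3: the staircase.** Let $M=\lfloor\tau^2d/8\rfloor$ and $N=2M$. Divide $[0,1]$ into intervals $I_j=[h_{j-1},h_j]$, $1\le j\le N$, where
$$h_0=0,\qquad h_j=\tfrac12(1+\tau)^{j-M}\ \ (1\le j\le M),\qquad h_{N-j}=1-h_j .$$
Notice that $h_1$ is exponentially small in $n$. Define $B:[0,1]\to\mathbb R^N$ by
$$B_j(h)=\frac{|I_j\cap[0,h]|-h|I_j|}{|I_j|^{1/2}} .$$
For $h$ interior to $I_i$ and $h'$ interior to $I_j$, one has
$$(B'(h),B'(h'))=\delta_{ij}/|I_j|-1.\tag{12}$$
Also $h_{j-1}-h^2\le|B(h)|^2\le h$ on $I_j$, so that
$$h(1-h)-\tau h\le|B(h)|^2\le h\qquad(h_1\le h\le1/2).\tag{13}$$

We now orient the staircase. Let $p$ be the point of the line $xy$ closest to $0$. Let $P$ be the orthogonal projection on
$$E=\operatorname{span}\{c,\ p,\ \nabla F(x),\ \nabla F(y)\}.$$
The squared Hilbert–Schmidt norms of the restrictions of $P$ to the blocks add up to at most $4$. Choose the $N$ blocks where they are smallest, and let $\Pi$ be the projection on their sum. Since $4N/d\le\tau^2$,
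$$\|\Pi P\|\le\tau.\tag{14}$$

In the $j$-th chosen block, pick $a_j\in\mathcal A$ such that $(a_j,x)\ge0$ if $j\le M$, and $(a_j,y)\ge0$ if $j>M$. Define a linear isometry $U_0:\mathbb R^N\to\mathbb R^n$ by
$$U_0e_j=a_j\ \ (j\le M),\qquad U_0e_j=-a_j\ \ (j>M).$$
By (14), the polar factor $U$ of $(I-P)U_0$ is an isometry into $E^\perp$, and $\|U-U_0\|\le2\tau$.

Finally, let $g_0$ be the continuous function equal to $0$ on $I_1$, equal to $1$ on $I_N$, and affine in between. Set
$$g(h)=g_0(h)-\alpha(1-2h)_++\beta(2h-1)_+,\qquad b(t)=x+tc+\sigma\,\big(t(1-t)\big)_+\,p,$$
$$z(h)=b(g(h))+\theta\lambda\,UB(h).$$
This Lipschitz curve joins $X$ to $Y$, and is affine on $I_1$ and on $I_N$.

**Step 4: the deflection.** We have $(b'(t),b'(t'))\ge\lambda^2-\sigma^2\ge\theta^2\lambda^2$. Since $b'\in E$ and $g'\ge0$, formula (12) gives, almost everywhere,
$$(z'(h),z'(h'))\ge\theta^2\lambda^2\big(g'(h)g'(h')-1\big).$$
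This is non-negative if $h,h'\notin I_1\cup I_N$, because $g'\ge1$ there. In all cases it is at least $-\theta^2\lambda^2$.

By (12) again, $|z'|\ge\theta\lambda$ throughout, and $|z'|\ge\theta\lambda(2h_1)^{-1/2}$ on $I_1\cup I_N$. Hence the unit tangents of $z$ have scalar products at least $-\sqrt{2h_1}$.

**Step 5: the curve avoids $\Omega$.** The construction is symmetric under the exchange of $x$ with $y$ and of $h$ with $1-h$. So we take $h\le1/2$. Write $t=g(h)\le h$, $b=b(t)$ and $u=\theta\lambda UB(h)$.

Suppose first $t\le0$. Since $(\nabla F(x),c)\le0$ and $u\perp E$, the strong convexity of $F$ gives
$$F(z(h))\ge1+|u|^2.\tag{15}$$

Suppose now $t>0$, so that $h>h_1$. We estimate the depth of $b$ in $\Omega$, and then the gain due to $u$. One has
$$1-F(x+tc)=\lambda^2t(1-t)+\mu\Delta,\qquad\Delta=(1-t)\psi(x)+t\psi(y)-\psi(x+tc).$$
For the centered pair $-c/2,\,c/2$ in place of $x,y$, homogeneity and (11) give
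$$\Delta=t(3-4t)\,\psi(-c/2)+t\,\psi(c/2)\le\lambda^2t\,(7/8-t).$$

Translating this pair by $o=(x+y)/2$ changes $\Delta$ by at most $6t\lambda|o|$, as $\nabla\psi$ is 3-Lipschitz. Moreover $|o-p|\le\mu$, because $2|(o,c)|=\big||y|^2-|x|^2\big|\le\mu$.

Next, $(\nabla F(x+tc),p)\ge2|p|^2-3\mu$, so convexity gives
$$F(b)\ge F(x+tc)+t\,(\sigma|p|^2-3\sigma\mu).$$
Since $12\mu|p|-\sigma|p|^2\le36\sigma^2$, these estimates add up to
$$1-F(b)\le\lambda^2q(t)+O(\sigma^2t),\qquad q(t)=t(1-t)+\mu t\,(7/8-t).$$
The function $q$ increases on $[0,\frac12-\frac\mu{16}]$, and $q'\ge-\mu/8$ on $[0,\frac12]$. Hence
$$1-F(b)\le\lambda^2q(h)+O(\sigma^2h).\tag{16}$$

For the gain, we write
$$F(b+u)-F(b)=(\nabla F(b),u)+|u|^2+\mu\sum_{a\in\mathcal A}r\big((a,b),(a,u)\big),\tag{17}$$
where $r(s,w)=(s+w)_+^2-s_+^2-2s_+w$. This function satisfies
$$r\ge0,\qquad|\partial_wr|\le2|w|,\qquad r(s,w)\ge w^2-2ws_-\ \text{ for }w\ge0.\tag{18}$$
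Let $u_0=\theta\lambda U_0B(h)$. Then $\Pi u_0=u_0$ and $|u-u_0|\le2\tau|u|$.

The first term of (17) equals $(\nabla F(b)-\nabla F(x),u)$. Here $b-x\in E$ and $|b-x|=O(h)$. Since $\nabla F$ acts block by block, (14) shows that this term is $O(\tau h)$.

In the last sum of (17), replacing $u$ by $u_0$ costs $O(\tau|u|^2)=O(\tau h)$. We then keep only two groups of terms, for both of which $w_j=(a_j,u_0)\ge0$.

- For the indices with $h_j\le h$, we have $\sum w_j^2\ge\theta^2\lambda^2(1-h)^2h/(1+\tau)$. Since $(a_j,x)\ge0$, we have $\sum(a_j,b)_-^2\le|\Pi(b-x)|^2=O(\tau^2h^2)$.
- For the indices $j>M$, we have $\sum w_j^2=\theta^2\lambda^2h^2/2$. Since $(a_j,y)\ge0$, we have $\sum(a_j,b)_-^2\le|\Pi(b-y)|^2=O(\tau^2)$.

In both groups $\sum w_j(a_j,b)_-=O(\tau h)$, by the Cauchy–Schwarz inequality. So (13), (17) and (18) give
$$F(b+u)-F(b)\ge\lambda^2h\Big[1-h+\mu\Big((1-h)^2+\frac h2\Big)\Big]-O(\sigma^2h).$$

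Subtracting (16), we obtain
$$F(z(h))-1\ge\lambda^2\mu h\Big[\Big(h-\frac14\Big)^2+\frac1{16}\Big]-O(\sigma^2h)\ge\frac{\mu h}{32},\tag{19}$$
provided $\sigma$ is small enough, since $\mu=\sigma^{3/2}$. This fixes $\sigma$.

**Step 6: smoothing.** The function $B$ does not vanish on $]0,1[$. So by (15) and (19), the arc $z([h_1/2,1-h_1/2])$ stays at a distance from $\Omega$ which is bounded below in terms of $n$ only. The lengths of the two end segments are bounded below in the same way.

Parameterize $z$ by arc length, prolong the end segments, and mollify with an even non-negative kernel whose radius is small and depends on $n$ only. The outer halves of the end segments are unchanged, and the rest of the curve stays in $D$.

The new velocity is an average of unit tangents of $z$. By Carathéodory's theorem and (6), its squared norm is at least
$$1/(n+1)-\sqrt{2h_1}\ge1/(2n)$$
for $n$ large. Hence the curvature is bounded independently of $X$ and $Y$, and the new unit tangents have scalar products at least $-2n\sqrt{2h_1}$. This is at least $-e^{-\kappa n}$ for some absolute $\kappa>0$ and all large $n$, which proves the first assertion of part 4.

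### 4.6. There is no convex hole when ε ≤ (2n²)^(−n−1)

Set $q=1/(2n^2)$. Suppose that the complement $D$ of a non-empty bounded open convex set $\Omega$ is $(R,\varepsilon)$-connected with $\varepsilon\le q^{n+1}$. Normalize so that the open unit ball is a largest ball contained in $\Omega$.

The origin then lies in the convex hull of the contact points of this ball with $\partial\Omega$. By (6) with $m=n+1$, two contact points $x,x'$ satisfy $(x,x')\le-1/n$. Since $\Omega\subset\{z:(x',z)<1\}$, the point $y=-nx$ belongs to $D$.

Let $\gamma$ be an $(R,\varepsilon)$-path of $D$ from $x$ to $y$. Its chord is $c=-(n+1)x$. As $\gamma$ avoids the open unit ball, every $u=\gamma(s)-x$ satisfies
$$(u,c)\le(n+1)|u|^2/2\le n|u|^2.$$

For $0\le j\le n$, let $s_j$ be the first time at which $u_j=\gamma(s_j)-x$ has norm $q^j$. Lemma 3.2 gives $s_j\le\sqrt{2n}\,q^j$ and $L\le\sqrt{2n}\,(n+1)$. For $i<j$,
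$$-\varepsilon s_is_j\le(u_i,u_j)=(u_j,c)-(u_j,c-u_i)\le nq^{2j}+\varepsilon s_jL .$$

Dividing by $q^{i+j}$, we get
$$\frac{|(u_i,u_j)|}{|u_i|\,|u_j|}\le nq+2n(n+1)\,\varepsilon q^{1-n}\le\frac1{2n}+\frac{n+1}{2n^3}<\frac1n .$$
So the $n+1$ unit vectors $u_j/|u_j|$ have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^n$. The proof of Theorem 1.1 is complete. □
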